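\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\providecommand{\keywords}[1]{\textbf{Keywords: } #1}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{{\bf 1}}
\newcommand{\mui}{\mu_\infty^\star}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp limits to transient staffing corrections in a L\'evy queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single server with spectrally positive L\'evy input is to be staffed over a period of length $T$, with linear costs for workload and capacity. Mathijsen and Zwart showed, under moment conditions, that the best constant speed improves on the steady-state speed by $O(1/T^2)$ in average cost. We determine how much an arbitrary deterministic speed schedule can gain. Suppose that the input has finite positive variance and the initial workload has a finite second moment. Then the gain is of exact order $1/T$ if and only if the tail $\bar\nu$ of the L\'evy measure satisfies $\int_0^\infty x^4\bar\nu(x)^2\dd x<\infty$, so that the critical tail index is $5/2$. If the integral diverges, we find the exact asymptotics of the gain and an explicit schedule that attains them, with no regularity assumption on the tail. For an initially empty queue with regularly varying jumps of tail index between $1$ and $2$, we find the optimal cost asymptotically and show that constant speeds are not even first-order optimal.
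\end{abstract}

\keywords{Single-server queue, L\'evy processes, capacity allocation, lower bounds, heavy tails.}

\section{Introduction}

Service capacity often has to be committed before demand is observed. A manager who does so for a finite period weighs the price of capacity against the congestion that builds up when there is too little of it. In a single-server queue with speed $\mu$ and workload $Q_\mu(t)$, this leads to the objective
\begin{equation}
\Pi_T(\mu)=\frac1T\int_0^T\E[Q_\mu(t)]\dd t+\alpha\mu ,
\end{equation}
where $\alpha>0$ is the relative price of capacity. If the work arriving per time unit has mean $\lambda$ and variance $\lambda u_2$, the stationary version of the problem has minimizer and minimum
\begin{equation}\label{eq:steady}
\mui=\lambda+\delta,\qquad \Pi_\infty^\star=\alpha\lambda+2\alpha\delta,\qquad\text{where }\ \delta=\sqrt{\frac{\lambda u_2}{2\alpha}} .
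\end{equation}
Mathijsen and Zwart \cite{MZ} refined $\mui$ to a corrected speed $\mui+\mu_\bullet/T$, in which $\mu_\bullet$ involves the third moment of the input. They showed that the best constant speed saves $O(1/T^2)$ relative to $\mui$. They also found that the correction is usually negative, and suggested that it pays to let work accumulate near the end of the period. A constant speed is a blunt instrument for that purpose. We therefore ask how far their rule can be improved by \emph{any} speed schedule fixed in advance, and what remains of the picture when the third moment is infinite.

The transient workload under a fixed speed is well understood, see e.g.\ \cite{AW}. Much less is known about optimizing a whole schedule in advance. Armony, Atar and Honnappa \cite{AAH} arrive at a Brownian problem of this kind from appointment scheduling, and prove that a constant drift is optimal to first order as the horizon grows. Zhou, Ding, Huh and Wan \cite{ZDHW} prove that equally spaced appointments are asymptotically optimal, and give an explicit upper bound on the gap. Numerically optimal appointment schedules tend to have a dome shape \cite{DG}. Constant decisions are also known to be nearly optimal in lost-sales inventory models with long lead times \cite{XG}. To our knowledge, the exact order of the gap between the steady-state speed and the best schedule has not been determined, nor has its dependence on the tail of the input.

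Let $R_T/T$ denote this gap, so that $R_T$ is the largest possible saving in total cost. Assume that the input has no negative jumps and finite positive variance, and that the initial workload has a finite second moment. We prove that
\begin{equation}\label{eq:intromain}
R_T=(1+o(1))\,\frac{\alpha\delta}{4}\int_0^T\big(h(s)+h(T-s)-h(T)\big)^2\dd s+O(1).
\end{equation}
For the $M/G/1$ queue with service requirement $B$, the function in this formula is $h(t)=\E[((B-\delta t)^+)^2]/\E[B^2]$. In that queue it follows that
\begin{equation}
\sup_T R_T<\infty\quad\Longleftrightarrow\quad \E[\min(B_1,B_2)^5]<\infty ,
\end{equation}
with $B_1,B_2$ independent copies of $B$. When $R_T$ is unbounded, an explicit dome-shaped schedule attains it asymptotically. When the input has a finite third central moment $\lambda u_3$, as in \cite{MZ}, we make the $O(1)$ term quantitative: for an empty start and all $T\ge\alpha$,
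\begin{equation}
\tfrac12\alpha^2\lambda+\tfrac12\alpha^2\delta\ \le\ R_T\ \le\ \tfrac12\alpha^2\lambda+6\alpha^2\delta+\alpha u_3/u_2 .
\end{equation}
Thus the saving $O(1/T^2)$ of \cite{MZ} can be raised to order $1/T$, and no further. Finally, we treat regularly varying input with tail index in $(1,2)$, for which there is no steady-state rule. From an empty start, the best constant speed then loses a fixed fraction of the total cost.

The main difficulty is the lower bound on the cost, which has to hold for arbitrarily irregular schedules. Our starting point is a continuous-time form of the linear programming duality used in appointment scheduling \cite{DG,MRZ}. The new step is the construction of a dual solution that is exactly feasible and optimal to second order.

Section 2 introduces the model and some preliminary results. Section 3 contains the main theorem and the steps that lead to it. Section 4 draws the consequences for staffing, Section 5 evaluates them in examples, and Section 6 concludes. The proofs are collected in the Appendix.

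\section{Model description}

\subsection{A L\'evy queue with a speed schedule}

Let $U$ be a L\'evy process without negative jumps, with $\E[U(1)]=1$, Gaussian coefficient $\sigma^2$ and L\'evy measure $\nu$. Write
\[
\bar\nu(x)=\nu(x,\infty),\qquad u_2=\sigma^2+\int y^2\,\nu({\rm d}y),\qquad u_3=\int y^3\,\nu({\rm d}y).
\]
The work that has arrived by time $t$ is $Z(t)=U(\lambda t)$, where $\lambda>0$. In the $M/G/1$ queue, $U$ is compound Poisson and $\nu$ is the law of $B$, with $\E[B]=1$.

A \emph{schedule} is a deterministic integrable function $m:[0,T]\to[0,\infty)$. We identify a speed $\mu$ with the constant schedule, and put $M(t)=\int_0^tm(s)\dd s$. The workload is
\begin{equation}\label{eq:Q}
Q_m(t)=Z(t)-M(t)+\max\Big\{Q(0),\,-\inf_{0\le s\le t}[Z(s)-M(s)]\Big\},
\end{equation}
where $Q(0)\ge0$ is independent of $Z$. If $Q(0)=0$, time reversal gives
\begin{equation}\label{eq:reverse}
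\E[Q_m(t)]=\E\max_{0\le r\le t}\Big[Z(r)-\int_{t-r}^tm(s)\dd s\Big].
\end{equation}
Except in Subsection \ref{sec:infinite}, we assume throughout that
\begin{equation}\label{eq:standing}
0<u_2<\infty\qquad\text{and}\qquad \E[Q(0)^2]<\infty .
\end{equation}

\subsection{Cost structure}

The total cost of a schedule and the largest saving over the steady-state speed \eqref{eq:steady} are
\begin{equation}
J_T(m)=T\,\Pi_T(m)=\int_0^T\E[Q_m(t)]\dd t+\alpha M(T),\qquad R_T=J_T(\mui)-\inf_mJ_T(m).
\end{equation}
We write $J_T^0$ for the cost when $Q(0)=0$. Unspecified constants may depend on $\alpha$, $\lambda$ and the laws of $U$ and $Q(0)$, but never on $T$ or $m$. The coupling of \cite[Section 3]{MZ} shows that the initial state has a bounded effect.

\begin{lemma}\label{lem:initial}
Every schedule satisfies $J_T(m)\ge J_T^0(m)$. If $m\ge\lambda+c$ for some $c>0$, then $J_T(m)\le J_T^0(m)+\E[Q(0)^2]/(2c)$.
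\end{lemma}

\subsection{The age of the busy period}

Put $W(t)=Z(t)-\lambda t$ and $v=\lambda u_2=2\alpha\delta^2$. For a spare capacity $c>0$, let $X_c(t)=W(t)-ct$ and $S_c=\max_{t\ge0}X_c(t)$. Let $A_c^t$ and $A_c$ be the largest maximizers of $X_c$ on $[0,t]$ and on $[0,\infty)$. They exist because the paths are upper semicontinuous and tend to $-\infty$. In the reversed picture \eqref{eq:reverse}, they represent the age of the current busy period at time $t$ and in steady state. \emph{We drop the subscript $c$ whenever $c=\delta$.}

The variable $A_c^t$ is non-decreasing in $t$ and non-increasing in $c$, and it equals $A_c$ when $A_c\le t$. The convex function $c\mapsto X_c(A_c^t)$ has subgradient $-A_c^t$. Hence, also for $t=\infty$,
\begin{equation}\label{eq:envelope}
X_c(A_c^t)-X_{c'}(A_{c'}^t)=\int_c^{c'}A_y^t\dd y,\qquad 0<c\le c'.
\end{equation}

Let $\kappa(\theta)=\log\E[e^{-\theta W(1)}]$ for $\theta\ge0$, and let $\Phi_c$ be the inverse of $\theta\mapsto c\theta+\kappa(\theta)$. We use the following standard facts \cite[Theorems 3.12 and 6.16, Section 6.5.2]{Kyp}.
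\begin{itemize}
\item[(F1)] The passage time $\tau_c(x)=\inf\{t:X_c(t)<-x\}$ satisfies $\E[e^{-q\tau_c(x)}]=e^{-x\Phi_c(q)}$. In particular, its mean is $x/c$.
\item[(F2)] Let $Y_c(t)=X_c(A_c^t)-X_c(t)$, and let $e_p$ be an independent exponential time of rate $p$. Then $Y_c(e_p)$ is exponential with rate $\Phi_c(p)$ and independent of $A_c^{e_p}$.
\item[(F3)] $\E[e^{-\theta S_c}]=c\theta/(c\theta+\kappa(\theta))$ and $\E[e^{-qA_c}]=c\,\Phi_c(q)/q$.
\end{itemize}
By (F1) and (F3), $A_c$ has the law of $\tau_c'(S_c)$, where $\tau_c'$ is an independent copy of $\tau_c$. Together with the expansion of the first transform in (F3), cf.\ \cite[Lemma 1]{MZ}, this gives
\begin{equation}\label{eq:moments}
\E[S_c]=\frac{v}{2c},\qquad \E[S_c^2]=\frac{v^2}{2c^2}+\frac{\lambda u_3}{3c},\qquad a(c):=\E[A_c]=\frac{v}{2c^2}.
\end{equation}
Note that $a(\delta)=\alpha$. The steady-state rule thus equates the mean age to the price of capacity.

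\begin{lemma}\label{lem:age}
For $c>0$ we have $\int_0^\infty\E[A_c^t;\,A_c>t]\dd t=a(c)^2$. If $u_3<\infty$, then moreover
\begin{equation}\label{eq:overshoot}
\int_0^\infty\E[W(A)-W(t);\,A>t]\dd t=4\alpha^2\delta+\frac{\alpha u_3}{u_2},
\end{equation}
and the integrand is non-negative.
\end{lemma}

\section{Analysis of the objective function}

The jumps of the input enter the result through the functions
\begin{equation}
N(x)=\int\big((y-x)^+\big)^2\nu({\rm d}y),\qquad h_c(t)=\frac{N(ct)}{u_2},\qquad g_{T,c}(s)=h_c(s)+h_c(T-s)-h_c(T).
\end{equation}
By our convention, $h=h_\delta$ and $g_T=g_{T,\delta}$. Define
\begin{equation}\label{eq:dome}
\Gamma_T=\frac{\alpha\delta}{4}\int_0^Tg_T(s)^2\dd s,\qquad \tilde m_T(s)=\mui-\frac\delta2\,g_T(s).
\end{equation}
The schedule $\tilde m_T$ is concave and symmetric about $T/2$. By Lemma \ref{lem:tail} below, it takes values in $[\lambda+\delta/2,\lambda+\delta]$. Our main result is the following.

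\begin{thm}\label{thm:main}
Assume \eqref{eq:standing}. For every $\eta>0$ there is a constant $C$ such that, for all $T>0$,
\begin{equation}
(1-\eta)\Gamma_T-C\ \le\ J_T(\mui)-J_T(\tilde m_T)\ \le\ R_T\ \le\ (1+\eta)\Gamma_T+C .
\end{equation}
\end{thm}

The next three subsections describe the steps of the argument. The details are in Appendix B.

\subsection{The marginal value of capacity}

Start empty and work at speed $\lambda+c$. A little extra capacity at time $s$ reduces the workload at time $t$ if the busy period in progress at $t$ began before $s$. In steady state, the accumulated reduction per unit of capacity is $a(c)$. On $[0,T]$ it falls short of this by
\begin{equation}
D_c(s)=a(c)-\int_s^T\Prob(A_c^t>t-s)\dd t .
\end{equation}
We claim that $D_c$ is close to $a(c)g_{T,c}$. To make this precise, put
\[
H_c(t)=\E[(A_c-t)^+],\qquad \Delta_c(t)=H_c(t)-a(c)h_c(t).
\]
The term $a(c)h_c$ is the approximation of $H_c$ by a single large jump. Part (ii) of the next lemma bounds its error for every L\'evy measure, which is why Theorem \ref{thm:main} needs no regularity of the tail.

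\begin{lemma}\label{lem:tail}
Let $c>0$ and $0\le s\le T$.
\begin{itemize}
\item[(i)] $h_c(s)\le g_{T,c}(s)\le\min\{1,h_c(s)+h_c(T-s)\}$, and $g_{T,c}(s)$ is non-increasing in $c$.
\item[(ii)] $0\le\Delta_c\le a(c)$ and $\int_0^\infty\Delta_c(t)\dd t\le2a(c)^2$.
\item[(iii)] $T^2\Delta_c(T)^2\le8a(c)^2\int_0^TH_c(t)\dd t\le 8a(c)^3T$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:D}
For $c>0$ there is a function $\xi_c\ge0$ with $\int_0^T\xi_c(s)\dd s\le a(c)^2$ such that
\begin{equation}\label{eq:Ddecomp}
D_c(s)=a(c)g_{T,c}(s)+\Delta_c(s)+\Delta_c(T-s)-\Delta_c(T)-\xi_c(s).
\end{equation}
Furthermore, $D$ has total variation at most $2\alpha$ on $[0,T]$, and
\begin{equation}\label{eq:Dbounds}
H(T)\le D(s)\le\min\{\alpha,\,H(s)+H(T-s)\}.
\end{equation}
\end{lemma}

\subsection{An upper bound on the cost}

The speeds at different times interact through the maximum in \eqref{eq:reverse}. The next lemma shows that ignoring this interaction can only understate the saving. It is a finite-horizon inequality in the spirit of Rolski's bounds \cite{Rol} for queues with a fluctuating arrival rate.

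\begin{lemma}\label{lem:separable}
If $m=\mui-\eps$ with $0\le\eps(s)\le\delta/2$, then
\begin{equation}
J_T^0(\mui)-J_T^0(m)\ \ge\ \int_0^T\int_{\delta-\eps(s)}^{\delta}\big(\alpha-a(c)+D_c(s)\big)\dd c\dd s .
\end{equation}
\end{lemma}

For small $\eps$, the inner integral is approximately $\alpha g_T\eps-\alpha\eps^2/\delta$. Maximizing this expression suggests both formulas in \eqref{eq:dome}.

\subsection{A lower bound for every schedule}

Any choice of $r$ in \eqref{eq:reverse} yields a lower bound on the cost, and the choice may depend on the whole path.

\begin{lemma}\label{lem:dual}
Let $\rho_t\in[0,t]$, $0\le t\le T$, be jointly measurable random times, and put $G(s)=\int_s^T\Prob(\rho_t>t-s)\dd t$. Then $\int_0^TG(s)\dd s=\int_0^T\E[\rho_t]\dd t$, and every schedule satisfies
\begin{equation}
J_T^0(m)\ \ge\ \int_0^T\E[W(\rho_t)]\dd t+\lambda\int_0^TG(s)\dd s+\int_0^T(\alpha-G(s))\,m(s)\dd s .
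\end{equation}
\end{lemma}

If $G\le\alpha$, the last term can be dropped and the bound no longer involves $m$. The choice $\rho_t=A^t$ gives $G=\alpha-D$ and loses an amount that is linear in $D$. To obtain a quadratic loss, we lengthen $\rho_t$ until $G$ nearly reaches $\alpha$. The cheapest way to lengthen $A$ is to move to $A_{\delta-z}$ for a small $z>0$. It turns out that we may discard all such moves that end beyond a fixed time $K$.

\begin{lemma}\label{lem:local}
For every $\eta>0$ there are constants $K,z_0>0$ and random times $L_z$, $0\le z\le z_0$, with the following properties.
\begin{itemize}
\item[(i)] $L_0=A$, $L_z$ is non-decreasing in $z$, and $L_z\le K$ whenever $L_z>A$.
\item[(ii)] The function $\ell(z)=\E[L_z-A]$ is continuous, and $\ell(z_0)>0$.
\item[(iii)] $\E[X(A)-X(L_z)]\le(1+\eta)\frac{\delta}{4\alpha}\,\ell(z)^2$.
\end{itemize}
\end{lemma}

A move made for time $t$ now affects $G$ only on $[t-K,t]$. We give it a mean length of at most the infimum of $D$ over that window. This keeps $G\le\alpha$ exactly, and the unused slack has a bounded integral because $D$ has bounded variation. The outcome is the case $\zeta=0$ of the next proposition. The extra term $\zeta$ will serve to identify the shape of nearly optimal schedules.

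\begin{prop}\label{prop:lower}
For every $\eta>0$ there is a constant $C$ with the following property. For all $T>0$, all schedules $m$, and all functions $\zeta=\zeta_0\one_{[0,x]}$ with $0\le x\le T$ and $|\zeta_0|\le H(T)$,
\begin{equation}
J_T^0(\mui)-J_T^0(m)+\int_0^T\zeta(s)(\mui-m(s))\dd s\ \le\ (1+\eta)\frac{\delta}{4\alpha}\int_0^T(D(s)+\zeta(s))^2\dd s+C .
\end{equation}
\end{prop}

\section{Optimization}

\subsection{The order of the optimality gap}

We first return to the setting of \cite{MZ}. There $\Gamma_T$ is bounded, and the unspecified constant in Theorem \ref{thm:main} can be replaced by explicit ones.

\begin{thm}\label{thm:explicit}
Assume \eqref{eq:standing} and let $T\ge\alpha$. The schedule that works at speed $\mui$ until time $T-\alpha$ and then stops saves at least $\alpha^2\mui/2$ in total cost. If $u_3<\infty$, then every schedule satisfies
\begin{equation}\label{eq:explicit}
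\Pi_T(m)\ \ge\ \Pi_\infty^\star-\frac1T\Big(\frac{\alpha^2\lambda}{2}+6\alpha^2\delta+\frac{\alpha u_3}{u_2}\Big),
\end{equation}
and consequently
\begin{equation}\label{eq:sandwich}
\frac{\alpha^2(\lambda+\delta)}{2}\ \le\ R_T\ \le\ \frac{\alpha^2\lambda}{2}+6\alpha^2\delta+\frac{\alpha u_3}{u_2}+\frac{\E[Q(0)^2]}{2\delta}.
\end{equation}
\end{thm}

Since $\delta$ is of order $\sqrt\lambda$, the ratio of the two bounds in \eqref{eq:sandwich} tends to one as $\lambda\to\infty$ with $U$, $\alpha$ and $Q(0)$ fixed. A finite third moment is, however, more than is needed for a gap of order $1/T$.

\begin{cor}\label{cor:iff}
Assume \eqref{eq:standing}. As $T\to\infty$, the gap $\Pi_T(\mui)-\inf_m\Pi_T(m)$ is of exact order $1/T$ if and only if
\begin{equation}\label{eq:criterion}
\int_0^\infty x^4\,\bar\nu(x)^2\dd x<\infty .
\end{equation}
If \eqref{eq:criterion} fails, then $R_T\sim J_T(\mui)-J_T(\tilde m_T)\sim\Gamma_T\to\infty$.
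\end{cor}

In the $M/G/1$ queue, the integral equals $\E[\min(B_1,B_2)^5]/5$. It is finite if $\E[B^{5/2}]<\infty$, because $\min(B_1,B_2)\le\sqrt{B_1B_2}$.

\subsection{Constant speeds and the shape of good schedules}

Let $r_T=J_T(\mui)-\inf_{\mu\ge0}J_T(\mu)$ be the largest saving available to a constant speed. The first case of the next result recovers \cite[Proposition 4]{MZ} for an empty start. The second covers the inputs for which $\mu_\bullet$ is not finite.

\begin{prop}\label{prop:constant}
Let $Q(0)=0$ and $0<u_2<\infty$. If $u_3<\infty$, then $r_T=O(1/T)$. If $u_3=\infty$, then
\begin{equation}
r_T\sim\frac{\alpha\delta}{4T}\Big(\int_0^Tg_T(s)\dd s\Big)^2 .
\end{equation}
In particular, $r_T/R_T\to0$ whenever \eqref{eq:criterion} holds.
\end{prop}

For regularly varying tails these quantities can be evaluated, and below the critical index the dome shape is forced. We write ${\rm B}(\cdot,\cdot)$ for the Beta function.

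\begin{prop}\label{prop:rv}
Assume \eqref{eq:standing}.
\begin{itemize}
\item[(i)] If $\bar\nu(x)\sim kx^{-5/2}$ with $k>0$, then $R_T\sim\frac{32\alpha k^2}{9u_2^2}\log T$. If also $Q(0)=0$, then $r_T=O(1)$.
\item[(ii)] Let $\bar\nu$ be regularly varying of index $-\gamma$ with $2<\gamma<5/2$. Put $\beta=\gamma-2$, $f(x)=x^{-\beta}+(1-x)^{-\beta}-1$ and
\[
I_\beta=\int_0^1f(x)^2\dd x=\frac{2}{1-2\beta}+2{\rm B}(1-\beta,1-\beta)-\frac{4}{1-\beta}+1 .
\]
Then
\begin{equation}
R_T\sim\frac{\alpha\delta}{4}\,I_\beta\,T\,h(T)^2,\qquad h(T)\sim\frac{2(\delta T)^2\bar\nu(\delta T)}{(\gamma-1)(\gamma-2)u_2}.
\end{equation}
If $Q(0)=0$, then $r_T/R_T\to\big(\frac{1+\beta}{1-\beta}\big)^2/I_\beta<1$.
\item[(iii)] For $\nu$ as in (ii), any schedules $m_T$ with $J_T(m_T)-\inf_mJ_T(m)=o(R_T)$ satisfy
\begin{equation}\label{eq:shape}
\frac{1}{Th(T)}\int_0^{xT}(\mui-m_T(s))\dd s\ \to\ \frac\delta2\int_0^xf(y)\dd y,\qquad 0\le x\le1 .
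\end{equation}
\end{itemize}
\end{prop}

\subsection{Infinite variance}\label{sec:infinite}

If $u_2=\infty$, the stationary cost is infinite at every speed, but the finite-horizon problem is still meaningful. For tail indices in $(1,2)$, the variation of the speed affects the leading term of the cost.

\begin{thm}\label{thm:infinite}
Let $Q(0)=0$, and let $\bar\nu$ be regularly varying of index $-\gamma$ with $1<\gamma<2$. Let $b_T$ solve $\lambda T^2\int_{b}^\infty\bar\nu(y)\dd y=\alpha b$. Then, as $T\to\infty$,
\begin{equation}
\inf_mJ_T(m)\sim\frac{\gamma k_\star}{\gamma-1}\,\alpha b_T,\qquad \inf_{\mu\ge0}J_T(\mu)\sim\frac{\gamma k_0}{\gamma-1}\,\alpha b_T,
\end{equation}
where
\[
k_\star=\Big(\frac{(\gamma-1)\pi}{2\sin(\pi\gamma/2)\,{\rm B}(\gamma/2,\gamma/2)}\Big)^{1/\gamma}\ <\ k_0=\Big(\frac{\gamma-1}{(2-\gamma)(3-\gamma)}\Big)^{1/\gamma}.
\]
The first infimum is attained asymptotically by schedules for which $x\mapsto M(xT)/(k_\star b_T)$ converges to the quantile function of the ${\rm Beta}(\gamma/2,\gamma/2)$ distribution.
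\end{thm}

\section{Numerical examples}

The numbers in this section are evaluations of the formulas above, with $Q(0)=0$.

\subsubsection*{$M/M/1$ queue}
Here $u_2=2$ and $u_3=6$. For $\alpha=1$ and any $T\ge1$, Theorem \ref{thm:explicit} places $R_T$ in $[1,9.5]$ when $\lambda=1$, in $[55,113]$ when $\lambda=100$, and in $[5050,5603]$ when $\lambda=10^4$. In the last case, stopping one time unit early secures at least $90\%$ of the possible saving. For each fixed $\lambda$, the share secured by the best constant speed tends to zero as $T$ grows.

\subsubsection*{$M/{\rm Pareto}/1$ queue}
Table \ref{tab:pareto} shows the effect of the tail index $\gamma$ when the variance is finite. For $\gamma=3/2$, Theorem \ref{thm:infinite} shows that the best constant speed costs asymptotically $k_0/k_\star\approx1.011$ times the optimum.

\begin{table}[h]
\centering
\begin{tabular}{|l|cccc|c|c|}
\hline
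$\gamma$ & $2.1$ & $2.25$ & $2.4$ & $2.45$ & $2.5$ & $>2.5$\\
\hline
order of $R_T/T$ & $T^{-0.2}$ & $T^{-0.5}$ & $T^{-0.8}$ & $T^{-0.9}$ & $T^{-1}\log T$ & $T^{-1}$\\
$\lim r_T/R_T$ & $0.99$ & $0.91$ & $0.59$ & $0.36$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{Optimality gap of $\mui$, and the share of it that the best constant speed recovers.}
\label{tab:pareto}
\end{table}

\subsubsection*{Discussion}
For Pareto service requirements, $h(t)$ decays like $t^{2-\gamma}$. A constant speed responds to the average of $g_T$. Its correction is therefore of order $1/T$ when $h$ is integrable, that is, when $\gamma>3$. A schedule responds to $g_T$ at each time separately, and earns an amount proportional to its square. Its total saving stays bounded when $h$ is square integrable, that is, when $\gamma>5/2$.

\section{Conclusion \& further research}

For input with finite variance, we have determined how far steady-state staffing can be improved by planning ahead. Under \eqref{eq:criterion} the improvement in average cost is of order $1/T$, and from an empty start constant speeds recover a vanishing share of it. When \eqref{eq:criterion} fails, the improvement is asymptotic to $\Gamma_T/T$, and the schedule \eqref{eq:dome} achieves it.

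When $R_T$ is bounded, we have not shown that it converges for fixed $\lambda$. Identifying a limit would presumably require solving boundary-layer problems at both ends of the period. Our results for infinite variance cover only regularly varying tails of index in $(1,2)$. It would also be interesting to know how much more can be saved if the workload may be inspected a few times during the period.

\appendix

\section{Proofs of Section 2}

\subsection{Proof of Lemma \ref{lem:initial}}
\begin{proof}
By \eqref{eq:Q}, starting from $Q(0)$ instead of $0$ adds $(Q(0)+\inf_{s\le t}[Z(s)-M(s)])^+$ to the workload at time $t$. If $m\ge\lambda+c$, this is at most $\int_0^{Q(0)}\one\{\tau_c(x)\ge t\}\dd x$. Integrate over $t$ and use $\E[\tau_c(x)]=x/c$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:age}}
\begin{proof}
Define $(A',S')$ from the process $X_c(t+\cdot)-X_c(t)$ in the same way as $(A_c,S_c)$ is defined from $X_c$. This pair is independent of the path up to time $t$. If $S'>Y_c(t)$, then $A_c=t+A'>t$ and $W(A_c)-W(t)=S'+cA'$. If $S'<Y_c(t)$, then $A_c\le t$. At $t=e_p$ a tie has probability zero by (F2). Hence, with $\chi_p=(1-e^{-\Phi_c(p)S_c})/p$,
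\begin{align*}
\int_0^\infty e^{-pt}\,\E[A_c^t;\,A_c>t]\dd t&=\E[A_c^{e_p}]\,\E[\chi_p],\\
\int_0^\infty e^{-pt}\,\E[W(A_c)-W(t);\,A_c>t]\dd t&=\E[(S_c+cA_c)\chi_p].
\end{align*}
The second integrand is non-negative because $X_c(A_c)\ge X_c(t)$. We have $\chi_p\le S_c/c$, and $\chi_p\to S_c/c$ as $p\downarrow0$. The two limits are therefore $a(c)^2$ and $\E[S_c^2]/c+\E[A_cS_c]$.

Suppose $u_3<\infty$. By \eqref{eq:envelope}, $\E[S_c^2]-\E[S_{c'}^2]=2\int_c^{c'}\E[A_yS_y]\dd y$. The integrand is monotone and the left side is smooth by \eqref{eq:moments}, so $\E[A_cS_c]=v^2/(2c^3)+\lambda u_3/(6c^2)$ for every $c$. The second limit is thus $v^2/c^3+\lambda u_3/(2c^2)$. Setting $c=\delta$ gives \eqref{eq:overshoot}.
\end{proof}

\section{Proofs of Section 3}

\subsection{Proof of Lemma \ref{lem:tail}}
\begin{proof}
(i) The function $\psi(x)=((y-x)^+)^2$ is convex. Hence $\psi(cs)+\psi(c(T-s))-\psi(cT)$ has derivative
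\[
s\psi'(cs)+(T-s)\psi'(c(T-s))-T\psi'(cT)\le0
\]
with respect to $c$, and it equals $y^2$ at $c=0$. Integrating against $\nu/u_2$ gives the monotonicity and the bound $g_{T,c}\le1$. The other two bounds follow from $0\le h_c(T)\le h_c(T-s)$.

(ii) Clearly $\Delta_c\le H_c\le a(c)$. Since $A_c$ has the law of $\tau_c'(S_c)$, Jensen's inequality gives $H_c(t)\ge\E[(S_c-ct)^+]/c$. Next,
\[
\frac{\kappa(\theta)}{\theta}=\frac{\lambda\sigma^2\theta}{2}+\lambda\int_0^\infty(1-e^{-\theta y})\bar\nu(y)\dd y .
\]
By (F3), $S_c$ is therefore distributed as a subordinator with L\'evy density $\lambda\bar\nu$, evaluated at an independent exponential time of mean $1/c$. The function $y\mapsto(y-x)^+$ is non-decreasing and superadditive on $[0,\infty)$. Summing over the jumps of the subordinator gives
\[
\E[(S_c-x)^+]\ge\frac\lambda c\int_0^\infty(y-x)^+\bar\nu(y)\dd y=\frac{\lambda N(x)}{2c}.
\]
Thus $H_c(t)\ge\lambda N(ct)/(2c^2)=a(c)h_c(t)$, that is, $\Delta_c\ge0$.

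To bound the integral, denote Laplace transforms by a hat. Taylor's formula with integral remainder gives
\[
\kappa(\theta)=\tfrac12v\theta^2-\tfrac12\lambda\theta^3\hat N(\theta).
\]
Fix $q>0$ and put $\theta=\Phi_c(q)$ and $p=q/c$. Then $0\le p-\theta=\kappa(\theta)/c\le vp^2/(2c)$. By (F3), $\E[e^{-qA_c}]-1=-\kappa(\theta)/q$, so
\[
\hat H_c(q)=\frac{\E[e^{-qA_c}]-1+qa(c)}{q^2}=\frac{v(p^2-\theta^2)}{2q^3}+\frac{\lambda\theta^3\hat N(\theta)}{2q^3}.
\]
The first term is at most $vp(p-\theta)/q^3\le v^2/(2c^4)=2a(c)^2$. Since $N$ is non-increasing, $\theta\hat N(\theta)$ is non-decreasing. The second term is therefore at most $\lambda\hat N(p)/(2c^3)=a(c)\hat h_c(q)$. Hence $\hat\Delta_c(q)\le2a(c)^2$, and we let $q\downarrow0$.

(iii) Both $H_c$ and $a(c)h_c$ are convex, non-negative, non-increasing and at most $H_c$. Such a function $\varphi$ satisfies $\varphi(s)\ge|\varphi'(t)|(T-s)$ for $s\le T\le t$, where $\varphi'$ is the right derivative. On $[T,\infty)$ both derivatives therefore lie in $[-\Lambda,0]$, with $\Lambda=2T^{-2}\int_0^TH_c$. So $\Delta_c$ is $\Lambda$-Lipschitz there, and (ii) gives $2a(c)^2\ge\int_T^\infty\Delta_c\ge\Delta_c(T)^2/(2\Lambda)$. The last inequality in (iii) follows from $H_c\le a(c)$.
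\end{proof}

\subsection{Proof of Lemma \ref{lem:D}}
\begin{proof}
Since $A_c^t=A_c$ on $\{A_c\le t\}$,
\[
\Prob(A_c^t>t-s)=\Prob(A_c>t-s)-\Prob(A_c>t)+\Prob(A_c>t,\,A_c^t>t-s).
\]
Integrating over $t\in[s,T]$ gives
\[
D_c(s)=H_c(s)+H_c(T-s)-H_c(T)-\xi_c(s),\qquad \xi_c(s)=\int_s^T\Prob(A_c>t,\,A_c^t>t-s)\dd t .
\]
This is \eqref{eq:Ddecomp}, and $\int_0^T\xi_c=\int_0^T\E[A_c^t;A_c>t]\dd t\le a(c)^2$ by Lemma \ref{lem:age}. The same formula and the definition of $D$ give the upper bound in \eqref{eq:Dbounds}. Because $A^t\le A$, we also have
\[
D(s)=H(T-s)+\int_0^{T-s}\Prob(A^{s+r}\le r<A)\dd r .
\]
This gives the lower bound. The first term is non-decreasing in $s$, the second is non-increasing, and both lie in $[0,\alpha]$. The total variation is thus at most $2\alpha$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:separable}}
\begin{proof}
Fix a path and $0\le r\le t$. By monotonicity there is $c_r\in[\delta/2,\delta]$ such that $A_c^t\ge r$ for $c\in[\delta/2,c_r)$ and $A_c^t<r$ for $c\in(c_r,\delta]$. By \eqref{eq:envelope} and $X_{c_r}(A_{c_r}^t)\ge X(r)+(\delta-c_r)r$,
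\[
\int_{\delta/2}^\delta(r-A_c^t)^+\dd c=(\delta-c_r)r-X_{c_r}(A_{c_r}^t)+X(A^t)\le X(A^t)-X(r).
\]
Writing $\eps(s)=\int_{\delta/2}^\delta\one\{c>\delta-\eps(s)\}\dd c$, we also have
\[
\int_{t-r}^t\eps(s)\dd s\le\int_{\delta/2}^\delta\Big[\int_{t-A_c^t}^t\one\{c>\delta-\eps(s)\}\dd s+(r-A_c^t)^+\Big]\dd c .
\]
Together these give
\[
X(r)+\int_{t-r}^t\eps(s)\dd s\le X(A^t)+\int_0^t\int_{\delta-\eps(s)}^\delta\one\{A_c^t>t-s\}\dd c\dd s .
\]
The left side is the expression maximized in \eqref{eq:reverse}, and the right side does not depend on $r$. Take the maximum over $r$, take expectations and integrate over $t$. The congestion cost of $m$ then exceeds that of $\mui$ by at most $\int_0^T\int_{\delta-\eps(s)}^\delta(a(c)-D_c(s))\dd c\dd s$. Its capacity cost is smaller by $\alpha\int_0^T\eps$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
Taking $r=\rho_t$ in \eqref{eq:reverse} gives
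\[
\E[Q_m(t)]\ge\E[W(\rho_t)]+\lambda\E[\rho_t]-\int_0^tm(s)\,\Prob(\rho_t>t-s)\dd s .
\]
Also $\E[\rho_t]=\int_0^t\Prob(\rho_t>t-s)\dd s$. Integrate over $t$, apply Fubini's theorem and add $\alpha M(T)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
For $K>0$ and $0\le z\le\delta/2$, let $L_z=A$ if $A>K$, and otherwise let
\[
L_z=\sup\{A_{\delta-y}:\ 0\le y\le z,\ A_{\delta-y}\le K\}.
\]
Property (i) is clear. Moreover $L_z\le A_{\delta-z}$, with equality if $A_{\delta-z}\le K$. If instead $A_{\delta-z}>K$, then $L_{z'}=L_z$ for all $z'\ge z$. In both cases $0\le L_{z'}-L_z\le A_{\delta-z'}-A_{\delta-z}$ for $z'\ge z$. Since $a$ is continuous, so is $\ell$.

For $0\le y\le z$, the maximality of $A_{\delta-y}$ gives $X(A_{\delta-y})\ge X(A_{\delta-z})+y(A_{\delta-z}-A_{\delta-y})\ge X(A_{\delta-z})$. By upper semicontinuity, $X(L_z)\ge X(A_{\delta-z})=S_{\delta-z}-zA_{\delta-z}$. Hence, by \eqref{eq:moments},
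\begin{equation}\label{eq:loss}
\E[X(A)-X(L_z)]\le\frac{v}{2\delta}-\frac{v}{2(\delta-z)}+\frac{zv}{2(\delta-z)^2}=\frac{\alpha\delta z^2}{(\delta-z)^2}.
\end{equation}

It remains to bound $\ell$ from below. Put $q=1/K$. The mean of a non-negative concave function over an interval is at least half its value at the right endpoint, and $(1-e^{-1})/2>1/4$. Therefore
\[
A_{\delta-z}-L_z\le(A_{\delta-z}-A)\one\{A_{\delta-z}>K\}\le4\int_A^{A_{\delta-z}}(1-e^{-qr})\dd r .
\]
Taking expectations and using (F3),
\[
a(\delta-z)-\alpha-\ell(z)\le4\Big(a(\delta-z)-\alpha-\frac{\delta\Phi_\delta(q)-(\delta-z)\Phi_{\delta-z}(q)}{q^2}\Big).
\]
We have $-a'(\delta)=2\alpha/\delta$. Implicit differentiation shows that the derivative of $c\,\Phi_c(q)$ at $c=\delta$ is $\theta\kappa'(\theta)/(\delta+\kappa'(\theta))$, where $\theta=\Phi_\delta(q)$. Thus
\[
\liminf_{z\downarrow0}\frac{\ell(z)}{z}\ge\frac{2\alpha}{\delta}-4\Big(\frac{2\alpha}{\delta}-\frac{\theta\kappa'(\theta)}{q^2(\delta+\kappa'(\theta))}\Big).
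\]
As $K\to\infty$ we have $\theta\sim q/\delta$ and $\kappa'(\theta)\sim v\theta$, so the last fraction tends to $v/\delta^3=2\alpha/\delta$. Given $\eta'\in(0,1/2)$, we can therefore choose $K$, and then $0<z_0\le\eta'\delta$, such that $\ell(z)\ge(1-\eta')2\alpha z/\delta$ on $[0,z_0]$. This completes (ii). The right side of \eqref{eq:loss} is then at most $(1-\eta')^{-4}\frac{\delta}{4\alpha}\ell(z)^2$, which gives (iii) for small $\eta'$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
Take $K$, $z_0$ and $L_z$ from Lemma \ref{lem:local}, and put $\tilde D=D+\zeta$. By Lemma \ref{lem:D}, $0\le\tilde D\le2D$ and $\tilde D$ has total variation at most $3\alpha$. For $0\le y\le\ell(z_0)$, let $\ell^{-1}(y)$ be the smallest $z$ with $\ell(z)=y$. This is non-decreasing in $y$. Define $y(t)=0$ for $t<K$, and
\[
y(t)=\min\Big\{\ell(z_0),\ \inf_{t-K\le s\le t}\tilde D(s)\Big\}\qquad\text{for }K\le t\le T .
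\]
Put $z(t)=\ell^{-1}(y(t))$ and
\[
\rho_t=A^t+L_{z(t)}-A .
\]
If $L_{z(t)}>A$, then $A<L_{z(t)}\le K\le t$, so $A^t=A$ and $\rho_t=L_{z(t)}$. Otherwise $\rho_t=A^t$. It follows that $\rho_t\in[0,t]$, that $X(A^t)-X(\rho_t)=X(A)-X(L_{z(t)})$, and that
\[
G(s)=\alpha-D(s)+G_1(s),\qquad G_1(s)=\int_s^T\Prob(A\le t-s<L_{z(t)})\dd t .
\]
By Fubini's theorem, $\int_0^TG_1=\int_0^Ty$.

\emph{Feasibility.} The integrand of $G_1(s)$ vanishes unless $K\le t<s+K$. For such $t\ge s$ we have $y(t)\le y^*:=\min\{\ell(z_0),\tilde D(s)\}$, and so $z(t)\le z^*:=\ell^{-1}(y^*)$. Hence
\[
G_1(s)\le\int_0^\infty\Prob(A\le r<L_{z^*})\dd r=y^*\le\tilde D(s).
\]
The slack $w=\alpha+\zeta-G=\tilde D-G_1$ is therefore non-negative.

\emph{Size of the slack.} We have $\int_0^Tw=\int_0^T(\tilde D-y)$. The times $t<K$ contribute at most $2\alpha K$. For $t\ge K$,
\[
\tilde D(t)-y(t)\le\Big(\tilde D(t)-\inf_{[t-K,t]}\tilde D\Big)+\big(\tilde D(t)-\ell(z_0)\big)^+ .
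\]
The first term is at most the variation of $\tilde D$ on $[t-K,t]$, so its integral is at most $3\alpha K$. Choose $t_0$ with $4H(t_0)\le\ell(z_0)$. By \eqref{eq:Dbounds}, the second term vanishes for $t_0\le t\le T-t_0$, and it is at most $2\alpha$ elsewhere. Thus $\int_0^Tw\le5\alpha K+4\alpha t_0$.

\emph{Conclusion.} Since $W(\rho_t)=X(\rho_t)+\delta\rho_t$, Lemma \ref{lem:dual} can be written as
\[
J_T^0(m)\ge\int_0^T\E[X(\rho_t)]\dd t+\alpha\mui T-\int_0^T(\alpha-G)(\mui-m)\dd s .
\]
On the other hand, $J_T^0(\mui)=\int_0^T\E[X(A^t)]\dd t+\alpha\mui T$. The left side of the asserted inequality is therefore at most
\[
\int_0^T\E[X(A)-X(L_{z(t)})]\dd t+\int_0^Tw\,(\mui-m)\dd s\le(1+\eta)\frac{\delta}{4\alpha}\int_0^Ty^2\dd t+\mui(5\alpha K+4\alpha t_0),
\]
where we used $w\ge0$ and $m\ge0$. Finally, $0\le y\le\tilde D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
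Write $\|\cdot\|$ for the norm of $L^2[0,T]$. By Lemma \ref{lem:initial}, and since $\tilde m_T\ge\lambda+\delta/2$, it suffices to treat $Q(0)=0$. The middle inequality holds by definition.

By \eqref{eq:Ddecomp} and Lemma \ref{lem:tail}(ii),
\begin{equation}\label{eq:Dupper}
0\le D(s)\le\alpha g_T(s)+\Delta(s)+\Delta(T-s),\qquad \|\Delta\|^2\le2\alpha^3 .
\end{equation}
Proposition \ref{prop:lower} with $\zeta=0$ gives $R_T\le(1+\eta)\frac{\delta}{4\alpha}\big(\alpha\|g_T\|+\sqrt{8\alpha^3}\big)^2+C$. As $\eta$ is arbitrary, the last inequality of the theorem follows.

For the first inequality, apply Lemma \ref{lem:separable} with $\eps=\delta g_T/2$. For $\delta/2\le c\le\delta$, Lemmas \ref{lem:tail} and \ref{lem:D} give $D_c\ge a(c)g_T-\Delta_c(T)-\xi_c$. For $g=g_T(s)\in[0,1]$,
\[
\int_{\delta(1-g/2)}^\delta\big(\alpha-(1-g)a(c)\big)\dd c=\frac{\alpha\delta g^2}{4-2g}\ge\frac{\alpha\delta g^2}{4}.
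\]
In this range $a(c)\le4\alpha$, so the terms $\xi_c$ contribute at most $8\alpha^2\delta$ in total. By Lemma \ref{lem:tail}(iii), $\Delta_c(T)\le C_1T^{-1/2}$ uniformly in $c$. These terms contribute at most $C_1T^{-1/2}\int_0^T\eps\le C_1\delta\|g_T\|/2$. Altogether,
\[
J_T^0(\mui)-J_T^0(\tilde m_T)\ge\Gamma_T-C_2\sqrt{\Gamma_T}-8\alpha^2\delta\ge(1-\eta)\Gamma_T-C. \qedhere
\]
\end{proof}

\section{Proofs of Section 4}

\subsection{Proof of Theorem \ref{thm:explicit}}
\begin{proof}
Put $T'=T-\alpha$. Stopping at $T'$ saves $\alpha^2\mui$ in capacity cost. By \eqref{eq:Q}, it adds at most $\mui(t-T')^+$ to the workload at time $t$, and hence at most $\alpha^2\mui/2$ to the congestion cost. This proves the first claim.

Let $V$ be independent of $W$, with $\Prob(V>r)=H(r)/\alpha$ for $r\ge0$. We apply Lemma \ref{lem:dual} with
\[
\rho_t=\min\{A,t\}\quad\text{for }t\le T',\qquad \rho_t=t-T'+\min\{V,T'\}\quad\text{for }T'<t\le T .
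\]
For $0<s<T'$,
\[
G(s)=\int_s^{T'}\Prob(A>t-s)\dd t+\alpha\,\Prob(V>T'-s)=\alpha .
\]
For $s>T'$ we have $G(s)=T-s\le\alpha$. Thus $G\le\alpha$ almost everywhere and $\int_0^TG=\alpha T-\alpha^2/2$.

For $t>T'$, independence gives $\E[W(\rho_t)]=0$. For $t\le T'$,
\[
\E[W(\rho_t)]=\E[W(A)]-\E[W(A)-W(t);\,A>t],
\]
and $\E[W(A)]=\E[S]+\delta\E[A]=2\alpha\delta$. By Lemmas \ref{lem:initial} and \ref{lem:age},
\[
J_T(m)\ge J_T^0(m)\ge2\alpha\delta(T-\alpha)-4\alpha^2\delta-\frac{\alpha u_3}{u_2}+\lambda\Big(\alpha T-\frac{\alpha^2}{2}\Big),
\]
which is \eqref{eq:explicit}. Since $X(A^t)\le S$, we have $J_T^0(\mui)\le T\Pi_\infty^\star$. Lemma \ref{lem:initial} now yields \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:iff}}
\begin{proof}
By Lemma \ref{lem:tail}(i), $\int_0^Th^2\le\int_0^Tg_T^2\le4\int_0^Th^2$. So $\Gamma_T$ is bounded if $\int_0^\infty N^2<\infty$, and tends to infinity otherwise. Furthermore,
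\[
x^2\bar\nu(2x)\le N(x)=2\int_x^\infty(y-x)\bar\nu(y)\dd y\le2\int_x^\infty y\bar\nu(y)\dd y .
\]
Hardy's inequality $\int_0^\infty(\int_x^\infty\varphi)^2\dd x\le4\int_0^\infty x^2\varphi(x)^2\dd x$ then shows that $\int_0^\infty N^2<\infty$ is equivalent to \eqref{eq:criterion}. The result follows from Theorem \ref{thm:main} and the first claim of Theorem \ref{thm:explicit}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:constant}}
\begin{proof}
Let $n(T)=\int_0^Tg_T=2\int_0^Th-Th(T)$. It is non-decreasing, since $n'=h-Th'\ge0$. It lies between $\int_0^Th$ and $2\int_0^Th$. Hence $n(T)=o(T)$, and $n$ is bounded if and only if $u_3<\infty$.

By \eqref{eq:reverse}, $J_T(\mu)$ is convex in $\mu\ge0$. By \eqref{eq:envelope}, $c\mapsto J_T(\lambda+c)$ is on $(0,\infty)$ a primitive of
\[
j(c)=\int_0^T(\alpha-\E[A_c^t])\dd t=T(\alpha-a(c))+\int_0^TD_c(s)\dd s ,
\]
which is non-negative for $c\ge\delta$. Let $\delta/2\le c\le\delta$. Lemma \ref{lem:tail}(i) and a change of variables give
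\[
n(T)\le\int_0^Tg_{T,c}(s)\dd s=\frac\delta c\,n\Big(\frac{cT}{\delta}\Big)\le\frac\delta c\,n(T).
\]
By Lemma \ref{lem:tail}, it follows that $\int_0^TH_c=O(1+n(T))$ and $T\Delta_c(T)=O(\sqrt{1+n(T)})$. Integrating \eqref{eq:Ddecomp}, we get uniformly in $c$
\[
j(c)=T(\alpha-a(c))+\alpha n(T)\big(1+O(\delta-c)\big)+O\big(\sqrt{1+n(T)}\big).
\]
If $n$ is bounded, then $j(c)\le C-2\alpha T(\delta-c)/\delta$. By convexity the minimum is attained within $O(1/T)$ of $c=\delta$, and $r_T=O(1/T)$.

If $n(T)\to\infty$, put $c=\delta-xn(T)/T$. Then $j(c)/n(T)\to\alpha-2\alpha x/\delta$, uniformly for bounded $x\ge0$. By convexity the minimizing $x$ tends to $\delta/2$, and
\[
r_T\sim\frac{n(T)^2}{T}\int_0^{\delta/2}\Big(\alpha-\frac{2\alpha x}{\delta}\Big)\dd x=\frac{\alpha\delta\,n(T)^2}{4T}.
\]
Under \eqref{eq:criterion} we have $h\in L^2[0,\infty)$, so $n(T)=o(\sqrt T)$ and $r_T\to0$. On the other hand, $R_T\ge\alpha^2\mui/2$ for $T\ge\alpha$.
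\end{proof}

\subsection{Proof of Proposition \ref{prop:rv}}
\begin{proof}
Since $N(x)=2\int_x^\infty\int_y^\infty\bar\nu(u)\dd u\dd y$, Karamata's theorem \cite[Section 1.5]{BGT} gives the stated asymptotics of $h$ for every $\gamma>2$.

(i) Here $h(t)\sim\frac{8k}{3u_2}(\delta t)^{-1/2}$. The terms $\int_0^Th(s)h(T-s)\dd s$, $h(T)\int_0^Th$ and $Th(T)^2$ are bounded. Hence $\int_0^Tg_T^2=2\int_0^Th^2+O(1)\sim\frac{128k^2}{9u_2^2\delta}\log T$, while $\int_0^Tg_T=O(\sqrt T)$. Apply Corollary \ref{cor:iff} and Proposition \ref{prop:constant}.

(ii) The functions $x\mapsto h(xT)/h(T)$ converge pointwise to $x^{-\beta}$. As $2\beta<1$, Karamata's theorem shows that their norms in $L^2[0,1]$ converge to the norm of the limit. So they converge in $L^2[0,1]$, and $g_T(T\cdot)/h(T)\to f$ in $L^2[0,1]$. Also $Th(T)^2\to\infty$ and $\int_0^1f=(1+\beta)/(1-\beta)$. Apply Corollary \ref{cor:iff} and Proposition \ref{prop:constant} again. The limit of $r_T/R_T$ is less than one because $f$ is not constant.

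(iii) Denote the left side of \eqref{eq:shape} by $y_T$. For $|\theta|\le\alpha$, the function $\zeta=\theta h(T)\one_{[0,xT]}$ is admissible in Proposition \ref{prop:lower}, because $\alpha h(T)\le H(T)$. By Lemma \ref{lem:initial}, $J_T^0(\mui)-J_T^0(m_T)\ge(1-o(1))R_T$. Since $D+\zeta\ge0$, \eqref{eq:Dupper} gives $\|D+\zeta\|\le\|\alpha g_T+\zeta\|+\sqrt{8\alpha^3}$. Divide the inequality of Proposition \ref{prop:lower} by $Th(T)^2$, let $T\to\infty$ and then $\eta\downarrow0$. This yields
\[
\limsup_{T\to\infty}\theta y_T\le\frac{\delta}{4\alpha}\int_0^1(\alpha f+\theta\one_{[0,x]})^2-\frac{\alpha\delta}{4}I_\beta=\frac{\delta\theta}{2}\int_0^xf+\frac{\delta\theta^2x}{4\alpha}.
\]
Divide by $|\theta|$ and let $\theta\to0$ from either side.
\end{proof}

\subsection{Proof of Theorem \ref{thm:infinite}}
\begin{proof}
Put $p=\gamma-1$, $b=b_T$ and $F(x)=\lambda\int(y-x)^+\nu({\rm d}y)$, so that $T^2F(b)=\alpha b$. We use Karamata's theorem and the uniform convergence theorem \cite[Section 1.5]{BGT}. They show that $F$ is regularly varying of index $-p$ and that $b/T\to\infty$. They also show that, for each $\eta>0$,
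\begin{equation}\label{eq:rvfacts}
\frac{F(bx)}{F(b)}\to x^{-p}\ \text{ uniformly in }x\ge\eta,\qquad \lambda T\bar\nu(\eta b)=O\Big(\frac{TF(b)}{b}\Big)=O(1/T).
\end{equation}

For a probability measure $\omega$, let $\mathcal E(\omega)=\iint|x-y|^{-p}\omega({\rm d}x)\omega({\rm d}y)$. We need the following classical fact \cite[Chapter II]{Lan}. For $0<p<1$, the unique minimizer of $\mathcal E$ among probability measures on $[0,1]$ is the ${\rm Beta}(\frac{1+p}2,\frac{1+p}2)$ law, and its potential $x\mapsto\int|x-y|^{-p}\omega({\rm d}y)$ is constant on $[0,1]$. Evaluating the potential at $x=0$ gives the minimal energy $\mathcal E_\star$, which we compare with the energy $\mathcal E_0$ of the uniform law:
\[
\mathcal E_\star=\frac{\pi}{\sin(\pi\gamma/2)\,{\rm B}(\gamma/2,\gamma/2)}\ <\ \mathcal E_0=\frac{2}{(2-\gamma)(3-\gamma)}.
\]
The function $k\mapsto\frac12\mathcal Ek^{-p}+k$ is minimized at $k=(p\mathcal E/2)^{1/\gamma}$, where it equals $\gamma k/p$. For $\mathcal E_\star$ and $\mathcal E_0$, the minimizers are $k_\star$ and $k_0$.

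\emph{Upper bound.} Let $\omega$ be the Beta law above or the uniform law, and let $\phi$ be its quantile function. Fix $k,\eps,\eta>0$ and use the schedule
\[
m(t)=\Big(\lambda+\frac{\eps b}{T}\Big)+\frac{kb}{T}\,\phi'(t/T).
\]
Write $Z=Z_1+Z_2$, where $Z_2$ is the sum of the jumps larger than $\eta b$. Then $Q_m\le Q_1+Q_2$, where $Q_i$ is the workload with input $Z_i$ and speed given by the $i$th term of $m$.

The variable $Z_1(1)$ has mean at most $\lambda$. Its variance $v_1$ is asymptotic to $C_\gamma\eta^{2-\gamma}bF(b)$, where $C_\gamma$ depends only on $\gamma$. By the first formula in \eqref{eq:moments}, applied to $Z_1$, we have $\E[Q_1(t)]\le v_1T/(2\eps b)$. So $\int_0^T\E[Q_1(t)]\dd t\le C_\gamma\eta^{2-\gamma}\alpha b/\eps$ for large $T$.

The event that $Z_2$ jumps at least twice in $[0,T]$ contributes at most $\E[Z_2(T)]\,\lambda T\bar\nu(\eta b)=O(F(b))$ to $\E[Q_2(t)]$. Its contribution to the total cost is therefore $o(b)$. The event of exactly one jump contributes at most
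\[
\int_0^t\lambda\int_{(\eta b,\infty)}\big(y-kb[\phi(t/T)-\phi(s/T)]\big)^+\nu({\rm d}y)\dd s
\]
to $\E[Q_2(t)]$. The integrand of the outer integral is at most $F(kb[\phi(t/T)-\phi(s/T)])$, and it is $O(F(b))$ uniformly in $s$ and $t$. Rescale $s$ and $t$ by $T$, and apply the reverse Fatou lemma. Since $\lambda T=o(b)$, we obtain
\[
\limsup_{T\to\infty}\frac{J_T(m)}{\alpha b}\le\tfrac12\mathcal E(\omega)k^{-p}+k+\eps+\frac{C_\gamma\eta^{2-\gamma}}{\eps}.
\]
Let $\eta\downarrow0$ and then $\eps\downarrow0$, with $k=k_\star$ or $k=k_0$. For the uniform law $m$ is constant, so this proves both upper bounds. Letting $\eps$ tend to zero sufficiently slowly with $T$ gives schedules with the stated limit shape.

\emph{Lower bound.} Fix $\eta>0$, and let $\rho$ be the time of the first jump of $Z$ larger than $\eta b$. The maximum in \eqref{eq:reverse} is non-negative. On the event $\{\rho\le t,\ Z(\rho-)\ge-\eta b\}$ it is at least
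\[
\big(Z(\rho)-Z(\rho-)-\eta b-M(t)+M(t-\rho)\big)^+ .
\]
The compensation formula therefore gives, for every schedule,
\begin{equation}\label{eq:onejump}
\E[Q_m(t)]\ge\Prob\Big(\rho>T,\ \inf_{r\ge0}Z(r)\ge-\eta b\Big)\int_0^tF\big(\eta b+M(t)-M(s)\big)\dd s .
\end{equation}
The probability tends to one, by \eqref{eq:rvfacts} and because $Z$ drifts to $+\infty$.

Take any schedules $m_T$ along a sequence $T\to\infty$ for which $J_T(m_T)/(\alpha b)$ has a finite limit. Then $M_T(T)/b$ is bounded. Let $\omega_T$ be the image of the uniform law on $[0,T]$ under $M_T/b$. Along a subsequence, $M_T(T)/b\to k$ and $\omega_T$ converges weakly to a law $\omega$ on $[0,k]$. By \eqref{eq:rvfacts} and \eqref{eq:onejump},
\[
\lim\frac{J_T(m_T)}{\alpha b}\ge\frac12\iint(\eta+|x-y|)^{-p}\omega({\rm d}x)\omega({\rm d}y)+k .
\]
As $\eta\downarrow0$, the right side increases to $\frac12\mathcal E(\omega)+k$. In particular $k>0$, and the limit is at least $\frac12\mathcal E_\star k^{-p}+k\ge\gamma k_\star/p$. If the $m_T$ are constant, then $\omega$ is uniform on $[0,k]$, and the limit is at least $\frac12\mathcal E_0k^{-p}+k\ge\gamma k_0/p$.
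\end{proof}

\end{document}
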